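# Model-free RL in Linear Mixture MDPs: Exponential Lower Bounds and the Optimality of Grid Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many episodes a model-free algorithm, in the sense of Sun et al. (2019), needs in a linear mixture MDP with $d$ free parameters and horizon $H$. At constant accuracy, model-based algorithms need $\tilde O(d^2)$ episodes, with only logarithmic dependence on $H$. We show that model-free algorithms can need $2^{\Omega(\min\{d,H\})}$. We also find their optimal dependence on the horizon: for each fixed $d$, the minimax sample complexity is $\tilde\Theta(H^{d/2})$, and it is attained by trying a grid of parameters one at a time. The lower bounds hold even if the learner sees the exact value of every visited context under every parameter. In contrast to the known separation for factored MDPs, the exponential gap persists against model-based learners that predict nothing except values.

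## 1 Introduction

A reinforcement learning (RL) algorithm can use a class of models in two ways. It can test the models against observed transitions, or it can solve each model and work with the resulting value functions. Sun et al. (2019) gave an information-theoretic definition of the second, model-free, approach. They proved that it can be exponentially less efficient than the first in factored MDPs.

Their example has a simple explanation. The last observation of an episode marks which actions were wrong, and the marks are invisible to value functions because every failure has value zero. A model trained only to predict values misses the marks too. Adding a few terminal rewards to the value class exposes them, as the authors point out. One could therefore suspect that the advantage of models comes entirely from predicting parts of the observation that have no bearing on reward.

Linear mixture MDPs are the natural place to test this. Their dynamics depend affinely on $d$ parameters, and they can be learned by regressing next-step values on model predictions (Ayoub et al., 2020). No other feature of the next observation is needed. Can value functions alone do the same job? Our answer is:

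> *In the worst case over linear mixture MDPs, seeing all value functions along a trajectory is little better than seeing only its return.*

We prove three results.

1. There is a linear mixture class with $H=3d+1$ on which every model-free algorithm needs $\Omega(2^d)$ episodes. Its hard instances have witness rank at most $d$ when the test functions are just the value functions, so the algorithm of Sun et al. learns them efficiently.
2. For long horizons, model-free algorithms can need $\big(c\sqrt H/(d^5\log^3H)\big)^d$ episodes. Even one unknown parameter can cost nearly $\sqrt H$ episodes, so horizon-free guarantees have no model-free counterpart.
3. Every linear mixture class can be learned model-free by testing $\big(Cd\sqrt H\log(2dH)\big)^d$ policies. Hence the exponent $d/2$ is exact.

The lower bounds use the fact that one parameter vector governs all time steps, as it does in the original linear mixture model. Section 4 explains why this is needed.

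## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf i=\sqrt{-1}$. The symbol $\log$ has base two, and $c,C$ denote positive absolute constants. Total variation distance takes values in $[0,1]$.

### 2.1 Basic Definitions

The context space is countable and is divided into levels $\mathcal X_1,\dots,\mathcal X_{H+1}$. There are $K$ actions and a fixed initial context, and each transition advances one level. The reward $r(x,a)\ge0$ is known and deterministic, and the return of an episode lies in $[0,1]$. A policy is $\epsilon$-optimal if its expected return is within $\epsilon$ of the best possible.

### 2.2 Model Class

A *linear mixture class with $d$ free parameters* is a family $\mathcal M=\{P_\theta:\theta\in\Theta\}$ of transition kernels, with $\Theta\subset\mathbb R^d$ bounded, of the form
$$P_\theta(x'\mid x,a)=P^0(x'\mid x,a)+\sum_{i=1}^d\theta_iP^i(x'\mid x,a).$$
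The $P^i$ may be signed. This is the usual linear mixture model in dimension $d+1$. The learner knows $\mathcal M$, and the environment is $P_{\theta^\star}$ for an unknown $\theta^\star\in\Theta$.

Let $Q_\theta,V_\theta,\pi_\theta$ be the optimal action-value function, value function and greedy policy of $P_\theta$. We consider two function classes:
$$\mathtt{OP}(\mathcal M)=\{Q_\theta=r+P_\theta V_\theta:\theta\in\Theta\},\qquad \mathtt{OP}^+(\mathcal M)=\{r+P_{\theta'}V_\theta:\theta,\theta'\in\Theta\}.$$
The second allows one backup of a model's value function through a different model.

**Running Example.** Let $\Theta=[0,1]^d$. The agent spends $d$ steps entering a string $p\in\{0,1\}^d$. The environment then tosses $d$ coins in order. Coin $i$ shows heads with probability $c_i(\theta)$, equal to $\theta_i$ if $p_i=1$ and to $1-\theta_i$ otherwise. The agent wins if all coins show heads. For $\theta^\star\in\{0,1\}^d$ this is a combination lock. It is easy to open using values alone, because the step at which they all drop to zero identifies a wrong bit.

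## 3 Why Are Values Not Enough?

We use the definition of Sun et al. (2019), allowing the function class to be infinite.

**Definition 1 (Model-free algorithm).** An algorithm is *model-free using* $\mathcal G$ if its only access to a context $x$ is through the profile $(g(x,a))_{g\in\mathcal G,a}$. It also observes rewards and time steps. Unless stated otherwise, $\mathcal G=\mathtt{OP}(\mathcal M)$.

The algorithm may know $\mathcal M$ completely, and its memory, computation and numerical precision are unlimited. We say that it *$\epsilon$-learns* a set $S\subseteq\Theta$ if, for every $\theta^\star\in S$, it outputs an $\epsilon$-optimal policy with probability at least $2/3$.

**Theorem 2.** Let $d\ge1$ and $H\ge3d+1$. There is a linear mixture class with $\Theta=[0,1]^d$, two actions and horizon $H$ such that, for $S=\{0,1\}^d$:

1. Every model-free algorithm that $\epsilon$-learns $S$ with $\epsilon<1/2$ uses at least $2^d/12$ episodes.
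2. An algorithm that is model-free using $\mathtt{OP}^+(\mathcal M)$ finds an optimal policy for every $\theta^\star\in S$ in $d$ episodes.
3. The class $\{P_\theta:\theta\in S\}$ has witness rank at most $d$, with $\kappa=1$, for the test functions $\pm(r+V_\theta(x'))$, $\theta\in S$.

The proof is in Appendix A. The construction is a small change to the lock.

**Running Example.** Before the real tosses, the environment holds a *rehearsal*. It tosses all $d$ coins with nothing at stake and remembers one that showed tails. The real tosses then begin with that coin.

The probability of winning is $\prod_ic_i(\theta)$ in any order, so no $Q_\theta$ reveals which coin was remembered. In the true environment, however, the remembered coin fails again. Every wrong string now loses at the same step, and the profile says only that the string was wrong.

The remembered coin does determine how values change over the next step, so a model that predicts values can use it. The loss occurs in passing from the whole table $P_{\theta'}V_\theta$ to its diagonal $\theta'=\theta$.

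## 4 The Optimal Model-free Sample Complexity

A linear mixture class can contain many more than $2^d$ models that need different policies. An episode of length $H$ can resolve each parameter to about $1/\sqrt H$, which suggests $H^{d/2}$ distinguishable models. We show that a model-free learner may have to search through essentially all of them.

### 4.1 Sample complexity results

**Theorem 3.** Let $d\ge1$ and $H\ge2$, and suppose that $\Lambda=c\sqrt H/(d^5\log^3H)$ is at least one. There are a linear mixture class with $\Theta=[0,1]^d$, two actions, finitely many contexts and horizon $H$, and a finite set $S\subset[1/4,3/4]^d$, such that every model-free algorithm that $\frac1{25}$-learns $S$ uses at least $\Lambda^d$ episodes.

**Theorem 4.** Let $\epsilon,\delta\in(0,1)$ and put
$$N=\left(\frac{Cd\sqrt H\,\log(2dH/\epsilon)}{\epsilon}\right)^d .$$
For every linear mixture class with $d$ free parameters, some model-free algorithm outputs an $\epsilon$-optimal policy with probability at least $1-\delta$ using $O\big(\min\{N,K^H\}\log(2N/\delta)/\epsilon^2\big)$ episodes.

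The proofs are in Appendices B and C. Let $n(d,H)$ be the number of episodes needed to $\frac1{25}$-learn $\Theta$ model-free, in the worst case over two-action classes. The theorems give the following.

- For fixed $d$, we have $n(d,H)=\tilde\Theta(H^{d/2})$.
- If $H\to\infty$ and $d=H^{o(1)}$, then $n(d,H)=H^{(1/2+o(1))d}$.
- Once $\min\{d,H\}$ exceeds a constant, $\log n(d,H)$ lies between $c\min\{d,H\}$ and $C\min\{d,H\}\log(2dH)$.

**Comparison with model-based learning.** Zhou and Gu (2022) obtain regret $\tilde O(D\sqrt T+D^2)$ over $T$ episodes in $D$-dimensional linear mixture MDPs with returns in $[0,1]$ and normalized features. Their bound depends only logarithmically on $H$ and on the parameter norm. In the coordinates of Appendix C it applies here with $D\le d+1$ and norm $O(d)$, giving $\tilde O(d^2/\epsilon^2)$ episodes.

Value-targeted regression (Ayoub et al., 2020) plays an optimistic $\pi_\theta$ and compares $V_\theta(x_{h+1})$ with the predictions $P_{\theta'}V_\theta(x_h,a_h)$. It is thus model-free using $\mathtt{OP}^+(\mathcal M)$, and one cross-model backup always restores polynomial sample complexity.

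**Larger value classes.** In both constructions, actions have no effect on the dynamics after the string is entered, and level $H$ has only two contexts. The lower bounds therefore remain valid if $\mathcal G$ contains the action-value function of every policy, under every parameter, for every reward paid at level $H$. This includes the kind of overparameterization that defeats the factored example (Sun et al., 2019, Appendix C.3). Return distributions and derivatives of $Q_\theta$ in $\theta$ add no information either.

**The role of shared parameters.** Suppose that each level has its own parameter and $\Theta$ is a product over levels. On each level, every function in $\mathtt{OP}^+(\mathcal M)$ then agrees with a function in $\mathtt{OP}(\mathcal M)$. Value-targeted regression satisfies Definition 1 in that case, and there is no exponential separation.

### 4.2 Proof ideas

For an interior parameter, a coin whose bias depends on $\theta$ cannot fail with certainty. The value function therefore cannot be erased in one step, and we erase it gradually.

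A guess $p$ starts with a value function that is a polynomial in $\theta$, sharply peaked at $p$. A rehearsal stores an estimate $\hat s$ of $\theta^\star$ in the context without changing this polynomial. The coefficients of the polynomial then perform a random walk, whose step probabilities have a bias linear in $\theta-\hat s$.

The bias makes the Bellman equation hold for every $\theta$, after a tiny correction. It vanishes at the true parameter, so the walk that the learner sees does not depend on $\theta^\star$. Along this unbiased walk, the peak shrinks geometrically.

For the upper bound, a uniform grid with spacing $1/\sqrt H$ is too coarse near the boundary of $\Theta$, where transition probabilities can be small. We construct a change of coordinates in which that spacing works everywhere, up to factors of $d$ and logarithms.

## 5 Related Work

The closest work is Sun et al. (2019). We take from it the profile definition, the witness rank, and the strategy of reducing a model-free learner to a search over the leaves of a tree, a hard problem also used by Krishnamurthy et al. (2016). Their lower bound concerns factored MDPs and does not separate model-free learning from value-aware model learning (Farahmand et al., 2017; Grimm et al., 2020). Small examples of information lost through values or features appear in Sutton and Barto (2018, Section 11.6) and Chen and Jiang (2019). The latter also enlarge a value class using backups through a model class.

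Other comparisons address different questions. Tu and Recht (2019) prove polynomial gaps for particular algorithms in linear quadratic control. Cheikhi and Russo (2024) study policy evaluation when a value class fails to encode prior knowledge of the dynamics. Pinon et al. (2023) prove a limitation for an abstract class of methods that includes some model-based ones. Dong et al. (2020), Zhu et al. (2023) and Feng and Zhong (2024) compare the complexity of representing models and values.

Linear mixture MDPs were studied by Modi et al. (2020) and Ayoub et al. (2020), and they belong to the bilinear classes of Du et al. (2021). We know of no earlier lower bound for them that is specific to model-free algorithms. Rates of the form $H^{\Theta(d)}$ also occur in Sekhari et al. (2021), for the different problem of competing with an arbitrary policy class in a low-rank MDP.

Several of our tools are classical. Lemma 7 is an elementary Bernoulli factory (Keane and O'Brien, 1994), and our peaked polynomial is a product of Jackson-type kernels. Lemma 11 adapts the net argument of Dudley (1974) for convex sets. Related nets underlie the optimal polynomial meshes of Dai and Prymak (2024).

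## 6 Discussion

Models can give an exponential advantage even when they are used only to predict values. For linear mixture MDPs we have determined how this advantage grows with the horizon. A factor $(d\log H)^{O(d)}$ remains between our bounds, and we have not optimized the dependence on $\epsilon$. Like every result based on Definition 1, ours concern a specified function class, and $\mathtt{OP}^+(\mathcal M)$ shows that a suitable enlargement removes the difficulty.

## Appendix A. Proof of Theorem 2

We begin with a reduction used in both lower bounds.

A *chain* is a finite, layered, uncontrolled Markov chain whose transition probabilities are affine in $\theta$ and valid on $[0,1]^d$. It ends in one of two absorbing states, *win* and *lose*.

Let $S\subset[0,1]^d$ have size a power of two, at least two, and suppose that we have a chain $\mathcal C_p$ for each $p\in S$. We form a linear mixture class as follows. The first $\log|S|$ actions lead deterministically through a binary tree to a leaf $p$, which is the start of $\mathcal C_p$. Later actions have no effect. All chains are absorbed by level $H$, and the only reward is $1$ at level $H$ in *win*.

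For a context $x$ in a chain, $Q_\theta(x,a)=V_\theta(x)$ is the probability of winning from $x$ under $\theta$. The *trace* of a run is the sequence of functions $\theta\mapsto V_\theta(x)$ along it. Everything that a model-free learner observes in an episode is determined by its actions and the trace.

**Lemma 5.** Suppose that there are $\Delta>0$ and distributions $(\nu_p)_{p\in S}$ such that, for all distinct $p,s\in S$, the following hold under parameter $s$:

1. The winning probability of $\mathcal C_s$ exceeds that of $\mathcal C_p$ by at least $\Delta$.
2. The law of the trace of $\mathcal C_p$ is within $1/|S|$ of $\nu_p$ in total variation.

Then every model-free algorithm that $\epsilon$-learns $S$ with $\epsilon<\Delta/2$ uses at least $|S|/12$ episodes.

*Proof.* Let the algorithm use at most $T$ episodes. Consider a reference experiment in which each visit to leaf $p$ is answered with a fresh draw from $\nu_p$. Let $E_s$ be the event that the algorithm visits $s$, or outputs a policy that reaches $s$ with probability more than $1/2$. At most $T+1$ of these events occur in any run.

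By the first assumption, success under $s$ requires $E_s$. By the second, the real experiment under $s$ can be coupled with the reference experiment until the first visit to $s$, with failure probability at most $T/|S|$. Hence
$$\tfrac23\le\Pr_{\rm ref}(E_s)+T/|S|.$$
Averaging over $s$ gives $2/3\le(2T+1)/|S|$. Thus $T\ge|S|/3-1/2\ge|S|/12$. ∎

*Proof of Theorem 2.* For $p\in\{0,1\}^d$, define the coins $c_j$ as in Section 2. The chain $\mathcal C_p$ keeps an index $i$, initially $1$.

In its first $d$ steps, it tosses coins $1,\dots,d$ and sets $i=j$ whenever coin $j$ shows tails. In its next $d$ steps, it tosses the coins afresh in cyclic order starting from $i$. It moves to *lose* at the first tails, and to *win* after $d$ heads. Each step tosses one coin, so the transitions are affine in $\theta$.

*Part 1.* From the leaf through the end of the rehearsal, every context has value $\prod_jc_j(\theta)$ for all $\theta\in[0,1]^d$. Under $s\in S\setminus\{p\}$, all coins are deterministic and at least one shows tails. The stored index therefore has $c_i(s)=0$, and the first real toss loses. The trace is the same for every such $s$. Lemma 5 applies with $\Delta=1$.

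*Part 2.* Let $x$ be the context at the end of the rehearsal. Since $c_j(p)=1$ for all $j$, we have $P_{\theta'}V_p(x,a)=c_i(\theta')$. As a function of $\theta'$, this identifies $i$. If the episode is lost, then $p_i\ne\theta_i^\star$, and the learner flips that bit. After $d$ episodes it holds $\theta^\star$.

*Part 3.* For these test functions, the witnessed model misfit of Sun et al. is
$$\mathcal W(p,\theta',h)=\max_{\theta\in S}\Big|\mathbb E_{x_h\sim\pi_p,\,a_h\sim\pi_{\theta'}}\big[(P_{\theta'}-P_{\theta^\star})V_\theta(x_h,a_h)\big]\Big|,\qquad p,\theta'\in S.$$
Taking $\theta=\theta'$ shows that it dominates the average Bellman error. The witness rank with $\kappa=1$ is the least rank of a matrix between these two, so it suffices to factor $\mathcal W$.

The policy $\pi_p$ enters $p$, and $x_h$ is deterministic. The row of $p$ is zero unless $x_h$ is about to make a real toss, say of coin $j$. In that case the maximum is attained at $\theta=p$ and equals $\mathbf 1\{\theta'_j\ne\theta^\star_j\}$. Every row is therefore zero or one of $d$ fixed vectors. This gives a factorization of rank at most $d$, with products of factor norms at most $\sqrt d$. ∎

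## Appendix B. Proof of Theorem 3

Fix a power of two $q\ge2$, and let
$$S=\Big\{\tfrac14+\tfrac{j}{2q}:0\le j<q\Big\}^d,\qquad L=Ad\log q,$$
where $A\ge2$ is a large absolute integer chosen in Lemma 9. Set
$$m=128dL^2q^2,\quad \alpha=\frac{8q}{m},\quad n=dL^2m,\quad \lambda=10dLq,\quad \tau=128\lambda^2d^2L^3,\quad\rho=2^{-L}.$$
We fix $p\in S$ and construct $\mathcal C_p$.

### B.1 A peaked polynomial

Let
$$z(t)=(1-t)e^{-\mathbf i\alpha}+te^{\mathbf i\alpha}=\cos\alpha+\mathbf i(2t-1)\sin\alpha,\qquad \omega_i=\frac{z(p_i)}{|z(p_i)|},$$
and put $y_i(\theta)=z(\theta_i)/\omega_i$. Thus $y_i(\theta)$ is the mean of a complex number of modulus one that is determined by one toss of a coin with bias $\theta_i$. Define the following polynomials in $y_1,\dots,y_d$:
$$u_i=\frac m2(1-y_i),\qquad D_i=\frac1m\sum_{j=0}^{m-1}y_i^j,\qquad f=\prod_{i=1}^dD_i^{L^2}.$$

For a complex polynomial $W$, write $W(\theta)$ for its value at $y(\theta)$. Let $\|W\|_y$ be the sum of the moduli of its coefficients in the variables $y$. Define $\|W\|_u$ in the same way using the variables $u$. Both norms are submultiplicative.

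**Lemma 6.**

1. If $g$ has degree at most $L^2$ in each $u_i$, then $gf$ has total degree at most $n$ and $\|gf\|_y\le\|g\|_u$.
2. We have $|u_i(\theta)|\le8q$ on $[0,1]^d$. If $s\in S$ and $s_i\ne p_i$, then $|u_i(s)|\ge2$.
3. The value $f(p)$ is real and at least $3/4$. For $s\in S\setminus\{p\}$, we have $|f(s)|\le1/4$.

*Proof.* Both $D_i$ and $u_iD_i=(1-y_i^m)/2$ have degree at most $m$ and $y$-norm one. If all $k_i\le L^2$, then
$$f\prod_iu_i^{k_i}=\prod_i(u_iD_i)^{k_i}D_i^{L^2-k_i}$$
is a product of $dL^2$ such factors. The triangle inequality gives the first claim.

The number $y_i(\theta)$ is a convex combination of unit complex numbers with arguments in $[-2\alpha,2\alpha]$. Hence $|u_i(\theta)|\le m\alpha=8q$. Also $y_i(p)\in[\cos\alpha,1]$, and $s_i\neq p_i$ implies $|y_i(s)-y_i(p)|\ge(\sin\alpha)/q$. Since $\alpha q\le1/16$,
$$|1-y_i(s)|\ge\frac{\sin\alpha}{q}-\frac{\alpha^2}{2}\ge\frac{\alpha}{2q}.$$
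Therefore $|u_i(s)|\ge m\alpha/(4q)=2$.

Finally, $f(p)\ge\cos^n\alpha\ge1-n\alpha^2/2=3/4$. We have $|D_i|\le1$ and $|u_iD_i|\le1$ on $[0,1]^d$. If $s_i\ne p_i$, it follows that $|D_i(s)|\le1/2$, so $|f(s)|\le2^{-L^2}\le1/4$. ∎

**Lemma 7.** If $W$ has total degree at most $n$ and $\|W\|_y\le1$, there is a chain $\mathrm{Eval}(W)$ of $n+2$ steps whose winning probability is $(1+\operatorname{Re}W(\theta))/2$ for all $\theta\in[0,1]^d$.

*Proof.* In the first step, choose each monomial with probability equal to the modulus of its coefficient, and store the phase of that coefficient in a register $\xi$. With the remaining probability, store $\xi=0$.

For each factor $y_i$ in the chosen monomial, use one step to multiply $\xi$ by an independent unit complex number with mean $y_i(\theta)$. Pad this stage to $n$ steps. Now $|\xi|\le1$ and $\mathbb E_\theta\xi=W(\theta)$. In the last step, win with probability $(1+\operatorname{Re}\xi)/2$. ∎

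The trace of $\mathrm{Eval}(W)$ can reveal information about $\theta^\star$ when $W\ne0$. We will arrange that a wrong guess almost never enters such a chain.

### B.2 Construction of the chain

Until it enters an evaluation chain, $\mathcal C_p$ records its whole history in the context. We give each such context a polynomial *label* $W$, intended to make its value $(1+\operatorname{Re}W(\theta))/2$. The start of $\mathrm{Eval}(W)$ has label $W$. We describe three phases and then add a correction.

**Rehearsal.** For each $i$, toss a coin with bias $\theta_i$ a total of $8q^2L$ times, one toss per step. Round the empirical means to the grid to obtain $\hat s\in S$. All these contexts have label $f/3$.

If $\hat s=p$, the last of these contexts starts $\mathrm{Eval}(f/3)$. Otherwise let $k$ be the first coordinate with $\hat s_k\ne p_k$, and put $b=u_k(\hat s)$. By Lemma 6, $|b|\ge2$.

**Erasure.** For $0\le j<L$, define the affine function
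$$w_j(\theta)=\frac{1-u_k(\theta)/b}{5q\,b^{\,j}}.$$
It satisfies $|w_j(\theta)|\le(1+4q)/(5q)\le1$ and $w_j(\hat s)=0$.

Each erasure step draws a triple $(i,j,\phi)\in[d]\times\{0,\dots,L-1\}\times\{\pm1,\pm\mathbf i\}$ with probability
$$\frac{1+\mathbf 1\{i=k\}\operatorname{Re}\big(\bar\phi\,w_j(\theta)\big)}{4dL},\tag{1}$$
and forms the monomial $\zeta=\phi u_i^j$. These probabilities are nonnegative, affine in $\theta$, and sum to one. Using $\sum_\phi\phi=0$ and $\sum_\phi\phi\operatorname{Re}(\bar\phi w)=2w$, we obtain
$$\lambda\,\mathbb E_\theta[\zeta(\theta)]=\Big(1-\frac{u_k(\theta)}b\Big)\sum_{j=0}^{L-1}\Big(\frac{u_k(\theta)}b\Big)^j=1-\Big(\frac{u_k(\theta)}b\Big)^L.\tag{2}$$

The phase has $L$ rounds of $\tau$ steps. Each round starts with a polynomial $g$, equal to $1/3$ in the first round. After $t$ steps of the round, with draws $\zeta_1,\dots,\zeta_t$, the label is
$$\Big(1-\frac t\tau+Z_t\Big)gf,\qquad\text{where } Z_t=\frac\lambda\tau(\zeta_1+\dots+\zeta_t).\tag{3}$$
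If $\|Z_t\|_u>1/4$, we say that the round *overflows*, and the current context starts the evaluation chain of its label. If the round ends without overflow, we replace $g$ by $Z_\tau g$. This leaves the current label unchanged.

**Exit.** After $L$ rounds without overflow, the chain moves in one step to the start of $\mathrm{Eval}(0)$.

We now check the sizes of the labels. At the start of round $\ell$, the polynomial $g$ has degree at most $(\ell-1)(L-1)$ and $\|g\|_u\le4^{-(\ell-1)}/3$. Since $\lambda/\tau\le1/4$, we have $\|Z_t\|_u\le1/2$, even at an overflow. By Lemma 6, all labels defined so far have degree at most $n$ and $y$-norm at most $1/2$.

**Correction.** Consider an erasure or exit step from label $W$ to a random label $W'$. There is a polynomial $E$ such that
$$W(\theta)-\mathbb E_\theta[W'(\theta)]=E(\theta)\qquad\text{for all }\theta\in[0,1]^d.$$
For an erasure step, (2) and (3) give $E=\tau^{-1}(u_k/b)^Lgf$. Here $u_k^Lg$ has degree at most $L+(L-1)^2\le L^2$. For the exit step, $E=gf$, where $g$ has degree at most $L(L-1)$ and $\|g\|_u\le4^{-L}/3$. In both cases, Lemma 6 shows that $E$ has degree at most $n$ and $\|E\|_y\le\rho/3$.

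We modify each of these steps. With probability $1-\rho$, it proceeds as described. With probability $\rho$, it moves to the start of
$$\mathrm{Eval}\Big(W+\frac{1-\rho}{\rho}E\Big).$$
The argument has $y$-norm at most $1/2+1/3$, so Lemma 7 applies. All transition probabilities remain affine in $\theta$. This completes the definition of $\mathcal C_p$.

### B.3 Values and traces

**Lemma 8.** A context with label $W$ has value $(1+\operatorname{Re}W(\theta))/2$ for every $\theta\in[0,1]^d$.

*Proof.* At the start of an evaluation chain, this is Lemma 7. A rehearsal step preserves the label. After a corrected erasure or exit step, the expected label, evaluated at $\theta$, is
$$(1-\rho)\big(W(\theta)-E(\theta)\big)+\rho\Big(W(\theta)+\frac{1-\rho}\rho E(\theta)\Big)=W(\theta).$$
The claim follows by backward induction. ∎

**Lemma 9.** If $A$ is large enough, there is a distribution $\nu_p$ such that, under every $s\in S\setminus\{p\}$, the law of the trace of $\mathcal C_p$ is within $q^{-d}$ of $\nu_p$ in total variation.

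*Proof.* Define an ideal run as follows. It keeps the label $f/3$ for the length of the rehearsal. It then generates the labels (3) from independent uniform triples, with no corrections, and ends with $\mathrm{Eval}(0)$. If it overflows, its trace is a fixed dummy value. Let $\nu_p$ be the law of the trace obtained from these labels by the formula of Lemma 8.

The labels (3) involve neither $k$ nor $b$. The chain $\mathrm{Eval}(0)$ has constant value $1/2$ until its final fair toss. Thus $\nu_p$ depends only on $p$.

Under $s$, if $\hat s=s$, the distribution (1) is uniform. The real and ideal traces can therefore be coupled to agree unless one of three events occurs.

- *The rehearsal gives $\hat s\ne s$.* Some empirical mean must then be off by at least $1/(4q)$. By Hoeffding's inequality, this has probability at most $2de^{-L}$.
- *A correction is taken.* This has probability at most $(L\tau+1)2^{-L}$.
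- *The ideal run overflows.* Within a round, sum the phases $\phi$ drawn with each pair $(i,j)$. The real and imaginary parts give $2dL$ martingales with increments bounded by one. Overflow requires one of them to exceed $\tau/(8\lambda dL)$ in absolute value. By the maximal Azuma–Hoeffding inequality, each does so with probability at most $2\exp(-\tau/(128\lambda^2d^2L^2))=2e^{-L}$. Over all rounds, the probability is at most $4dL^2e^{-L}$.

Since $L\tau=12800\,d^4L^6q^2$ and $d\le L$, the total is at most $CL^{10}q^22^{-L}$. We have $q^{d+2}\le2^{3L/A}$ and $L\ge A$. The total is therefore at most $q^{-d}$ for a sufficiently large absolute constant $A$. ∎

*Proof of Theorem 3.* By Lemmas 6 and 8, the chain $\mathcal C_p$ wins with probability at least $1/2+1/8$ under $p$. Under any other member of $S$, it wins with probability at most $1/2+1/24$. Together with Lemma 9, this verifies Lemma 5 with $\Delta=1/12$. Hence $\frac1{25}$-learning requires at least $q^d/12$ episodes.

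The number of levels used is at most
$$d\log q+8dq^2L+L\tau+n+4\le C_1q^2d^{10}\log^6q$$
for an absolute constant $C_1\ge1$. Choose $q$ to be the largest power of two that is at most $\sqrt{H/C_1}/(d^5\log^3H)$. With $c=1/(24\sqrt{C_1})$, the assumption $\Lambda\ge1$ gives $12\le12\Lambda\le q\le H$. The construction fits within horizon $H$, and $q^d/12\ge\Lambda^d$. ∎

## Appendix C. Proof of Theorem 4

We use the existence of a self-concordant barrier with parameter $O(d)$, in the following form.

**Fact 10** (Nesterov and Nemirovskii, 1994, Chapter 2). There is an absolute constant $C_0$ with the following property. Every convex body $\Omega\subset\mathbb R^d$ has a twice continuously differentiable function $F$ on its interior, with positive definite Hessian, such that at every interior point $\theta$:

1. $\theta+w\in\Omega$ whenever $w^\top\nabla^2F(\theta)w\le1$.
2. $\langle\nabla F(\theta),\theta'-\theta\rangle\le C_0d$ for all $\theta'\in\Omega$.

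**Lemma 11.** The set $\Theta$ can be partitioned into at most $N$ cells so that, within each cell, the value of every policy varies by at most $\epsilon/4$.

*Proof.* Let $\Omega$ be the closed convex hull of $\Theta$. Every point of $\Omega$ defines a valid kernel. By passing to its affine hull, we may assume that $\Omega$ has nonempty interior; a single point needs no argument. By John's theorem, an affine change of coordinates gives $B\subseteq\Omega\subseteq dB$, where $B$ is the Euclidean unit ball.

Put $\eta=\epsilon^2/(25H)$, and let $\Gamma$ consist of the numbers $\eta,2\eta,4\eta,\dots$ that are at most $d+1$. For $\gamma\in\Gamma$, let $F_\gamma$ be the function from Fact 10 for the body $(1+\gamma)\Omega$. On $\Omega$, define
$$\Psi=\sum_{\gamma\in\Gamma}\gamma F_\gamma,\qquad \Phi(\theta)=\theta+\nabla\Psi(\theta).$$
For $\theta\in\Omega$ we have $\theta+\gamma B\subseteq(1+\gamma)\Omega$. The second part of Fact 10 then gives $\gamma\|\nabla F_\gamma(\theta)\|_2\le C_0d$. Consequently,
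$$\|\Phi(\theta)\|_2\le d+C_0d|\Gamma|=O\big(d\log(2dH/\epsilon)\big).\tag{4}$$

We next show that $\Phi$ controls the divergence between kernels. Fix $(x,a)$. For each $x'$, the function $\ell_{x'}(\theta)=P_\theta(x'\mid x,a)$ is affine and nonnegative on $\Omega$. If it vanishes at the origin, it vanishes identically, and we discard it. Otherwise
$$\ell_{x'}(\theta)=\ell_{x'}(0)\big(1-\langle v_{x'},\theta\rangle\big),$$
where $\langle v_{x'},\cdot\rangle\le1$ on $\Omega$. In particular, $\|v_{x'}\|_2\le1$.

For $\theta\in(1-\eta)\Omega$, the slack $\sigma=1-\langle v_{x'},\theta\rangle$ lies in $[\eta,d+1]$. Choose $\gamma\in\Gamma$ with $\gamma\le\sigma<2\gamma$. The first part of Fact 10 gives, for every $w$,
$$\frac{\langle v_{x'},w\rangle^2}{\sigma}\le\frac{(\sigma+\gamma)^2}{\sigma}\,w^\top\nabla^2F_\gamma(\theta)w\le\frac92\,w^\top\nabla^2\Psi(\theta)w.$$

Now take $\theta,\theta'\in(1-\eta)\Omega$ and put $w=\theta'-\theta$. The sum of the two KL divergences, in nats, between their kernels at $(x,a)$ is
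$$\int_0^1\sum_{x'}\ell_{x'}(0)\frac{\langle v_{x'},w\rangle^2}{1-\langle v_{x'},\theta+tw\rangle}\,dt.$$
Since $\sum_{x'}\ell_{x'}(0)=1$, this is at most
$$\frac92\big\langle\nabla\Psi(\theta')-\nabla\Psi(\theta),w\big\rangle\le\frac98\|\Phi(\theta')-\Phi(\theta)\|_2^2.\tag{5}$$
The last step uses $4\langle v,w\rangle\le\|v+w\|_2^2$.

By (4) and a volume bound, the range of $\Phi$ can be partitioned into at most $N$ sets of diameter at most $\sqrt\eta$. Assign $\theta\in\Theta$ to a cell according to the set containing $\Phi((1-\eta)\theta)$.

Take two parameters in one cell and any policy. Shrinking a parameter by the factor $1-\eta$ mixes its kernel with the kernel at the origin, with weight $\eta$. This changes the trajectory law by at most $H\eta$ in total variation. By (5), the chain rule and Pinsker's inequality, the trajectory laws of the two shrunken parameters are within $\frac34\sqrt{H\eta}$. Returns lie in $[0,1]$, so the original values differ by at most
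$$2H\eta+\tfrac34\sqrt{H\eta}=\tfrac{2}{25}\epsilon^2+\tfrac3{20}\epsilon\le\epsilon/4.\qquad∎$$

*Proof of Theorem 4.* Choose one parameter from each nonempty cell of Lemma 11, and list the corresponding policies $\pi_\theta$. The policy from the cell containing $\theta^\star$ is $\epsilon/2$-optimal. It therefore suffices to estimate the value of every listed policy to accuracy $\epsilon/4$ and return the best.

By Hoeffding's inequality, running each policy $O(\log(2N/\delta)/\epsilon^2)$ times achieves this with probability at least $1-\delta$. Alternatively, play uniformly random actions and estimate all the values by importance sampling. Each weighted return has range and variance at most $K^H$, so Bernstein's inequality shows that $O(K^H\log(2N/\delta)/\epsilon^2)$ episodes suffice.

Both procedures use only the returns and the actions $\pi_\theta(x)=\arg\max_aQ_\theta(x,a)$. They are therefore model-free. ∎
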